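# Rising tangent planes: a short proof of the convergence theorem for NoLips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Bolte and Teboulle proved that the Bregman proximal gradient method converges when $Lh-g$ is convex, where $g$ is the smooth part of the objective and $h$ is the kernel. Their theorem allows variable step-sizes, which may exceed $1/L$ by an amount depending on the symmetry of the Bregman distance. We give a short, self-contained proof of the whole theorem by following the tangent planes of $h$ at the iterates. At each point, a step raises the plane by at least the step-size times the difference between the value of the subproblem and the objective, and the plane can never cross the graph of $h$. The proof uses no subgradients, conjugates or identities between Bregman distances. Convergence of the iterates follows in a few more lines.

*Key words:* Bregman proximal gradient method, relative smoothness, symmetry coefficient, complexity, tangent planes

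*MSC subject classification:* 90C25, 65K05

## 1. Introduction

The proximal gradient method minimizes a sum $f+g$ of convex functions by linearizing $g$ and penalizing the distance to the current point. Its classical theory requires $\nabla g$ to be Lipschitz continuous, which fails in important models such as Poisson inverse problems. Bauschke, Bolte and Teboulle [3] showed that, when the penalty is the Bregman distance of a kernel $h$, it is enough for $Lh-g$ to be convex. They named the scheme NoLips. Their main theorem [3, Theorem 1] gives monotonicity, summability and convergence of the values for variable step-sizes staying away from the upper limit $(1+\alpha)/L$, where $\alpha\in[0,1]$ is the symmetry coefficient of $h$. It also gives an $O(1/k)$ estimate.

The original proof combines a subdifferential optimality condition, the three points identity of Chen and Teboulle [4], two descent lemmas, and a weighted summation going back to Güler [8]. Several other arguments are available for the rate. Lu, Freund and Nesterov [10] derive it from the three points inequality of [4, 15]; see also Teboulle's survey [14] and Chewi's lectures [5, Theorem 10.9]. Zhou, Liang and Shen [17] reduce the method to Bregman proximal minimization. Proofs obtained through performance estimation appear in [6, 16], and a proof by Fenchel duality in [9]. These rate estimates rely on short steps, $\lambda\le 1/L$ or a line-search counterpart, so they do not contain the full theorem.

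**Contribution and Outline.** We prove all of [3, Theorem 1], with the same step-sizes and constants, from one elementary fact: a concave function touching $h$ from below lies under the tangent plane at the contact point. Section 2 fixes the setting. Section 3 shows that a step of NoLips is such a contact. Section 4 deduces the theorem by two telescoping sums, and then recovers the pointwise convergence result [3, Theorem 2]. Section 5 states what is saved relative to earlier proofs and what is owed to them.

**Notation.** We work in $X=\mathbb R^d$ with the conventions of [13]. Inequalities between functions are pointwise.

## 2. The Problem and the NoLips Algorithm

### 2.1. The Problem and Blanket Assumptions

Consider

$$(\mathcal P)\qquad v(\mathcal P)=\inf\{\Phi(x):=f(x)+g(x)\ :\ x\in C\},\qquad C=\overline{\operatorname{dom}h},$$

and put

$$U=\operatorname{int}\operatorname{dom}h,\qquad Q=\operatorname{dom}f\cap\operatorname{dom}h .$$

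The following hypotheses are those of [3] and hold throughout.

**Assumption A**

(i) $f,g,h:X\to(-\infty,\infty]$ are proper, lower semicontinuous and convex.

(ii) $h$ is of Legendre type; in particular, it is differentiable and strictly convex on $U$.

(iii) $\operatorname{dom}g\supset\operatorname{dom}h$, and $g$ is differentiable on $U$.

(iv) $\operatorname{dom}f\cap U\ne\emptyset$.

(v) $-\infty<v(\mathcal P)=\inf\{\Phi(x):x\in\operatorname{dom}h\}$.

We also assume that, for some $L>0$,

$$\text{(LC)}\qquad Lh-g\ \text{ is convex on } U.$$

Thus $Q$ is a nonempty convex set on which $f,g,h$ are finite, and $v(\mathcal P)=\inf_Q\Phi$.

The Bregman distance is $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle\ge0$, for $x\in U$. The *symmetry coefficient* $\alpha\in[0,1]$ is the infimum of $D_h(x,y)/D_h(y,x)$ over distinct $x,y\in U$, so that

$$D_h(x,y)\ge\alpha D_h(y,x),\qquad\forall x,y\in U. \tag{1}$$

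### 2.2. The NoLips Algorithm

Starting from $x^0\in U$, the method computes, for $k\ge1$,

$$x^k=\operatorname*{arg\,min}_{u\in X}\Big\{f(u)+g(x^{k-1})+\langle\nabla g(x^{k-1}),u-x^{k-1}\rangle+\frac1{\lambda_k}D_h(u,x^{k-1})\Big\}. \tag{2}$$

As in [3], it is a standing assumption that this minimizer exists and belongs to $U$, and the step-sizes satisfy

$$0<\lambda_k\le\frac{1+\alpha-\delta}{L}\quad\text{for some fixed }\delta\in(0,1+\alpha). \tag{3}$$

In particular $\lambda_kL\le2$. The objective in (2) is finite exactly on $Q$, so $x^k\in Q$ for $k\ge1$. The starting point may have $\Phi(x^0)=+\infty$.

## 3. A Geometric Look at the Proximal Gradient Step

Let $h_k$ and $g_k$ be the affine functions tangent to $h$ and $g$ at $x^k$:

$$h_k(u)=h(x^k)+\langle\nabla h(x^k),u-x^k\rangle,\qquad g_k(u)=g(x^k)+\langle\nabla g(x^k),u-x^k\rangle .$$

Then $h-h_k=D_h(\cdot,x^k)$. Write $d_k=D_h(x^k,x^{k-1})$, and let $c_k$ be the optimal value of the subproblem (2). The definition of the step becomes

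$$c_k\le f+g_{k-1}+\frac{h-h_{k-1}}{\lambda_k}\quad\text{on }Q,\ \text{ with equality at }x^k. \tag{4}$$

**Main Observation.** Solved for $h$, relation (4) says that the *concave* function

$$q_k:=h_{k-1}+\lambda_k\,(c_k-f-g_{k-1})$$

lies below $h$ on $Q$ and touches it at $x^k$. In other words, NoLips bends the current tangent plane by subtracting $\lambda_k(f+g_{k-1})$, then slides the result vertically until it supports the graph of $h$. The contact point is the next iterate.

**Lemma 1 (Contact from below).** *Let $q:Q\to\mathbb R$ be concave, with $q\le h$ on $Q$ and $q(z)=h(z)$ for some $z\in Q\cap U$. Then $q(u)\le h(z)+\langle\nabla h(z),u-z\rangle$ for all $u\in Q$.*

*Proof.* For $0<s\le1$,

$$q(u)-q(z)\le\frac{q(z+s(u-z))-q(z)}{s}\le\frac{h(z+s(u-z))-h(z)}{s}.$$

Let $s\downarrow0$. ■

We can now bound $c_k$ from both sides. The first bound describes the rise of the tangent plane. Only the second uses (LC), and neither uses (3).

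**Lemma 2 (Two bounds on the value of the subproblem).** *For every $k\ge1$,*

$$\lambda_k\,(c_k-\Phi)\le h_k-h_{k-1}\quad\text{on }Q, \tag{5}$$

$$\lambda_k\,(\Phi(x^k)-c_k)\le(\lambda_kL-1)\,d_k. \tag{6}$$

*Proof.* Lemma 1 gives $q_k\le h_k$. Since $g_{k-1}\le g$, this yields (5).

By (LC), $Lh-g$ lies above its tangent $Lh_{k-1}-g_{k-1}$ on $U$, so $(g-g_{k-1})(x^k)\le Ld_k$. The equality in (4) reads $\Phi(x^k)-c_k=(g-g_{k-1})(x^k)-d_k/\lambda_k$, and (6) follows. ■

## 4. Analysis of the Algorithm: Complexity and Convergence

The main theorem of [3] now follows by evaluating (5), first at the previous iterate and then at a fixed point.

**Theorem 1.** *Let $\{x^k\}$ be generated by (2)–(3), and let $\sigma_n=\sum_{k=1}^n\lambda_k$.*

(i) **(Monotonicity)** *The sequence $\{\Phi(x^k)\}$ is nonincreasing.*

(ii) **(Summability)** $\sum_{k=1}^\infty D_h(x^k,x^{k-1})<\infty$.

(iii) **(Convergence of the values)** *If $\sigma_n\to\infty$, then $\Phi(x^n)\to v(\mathcal P)$.*

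(iv) **(Global estimate)** *If $\lambda_k=\frac{1+\alpha}{2L}$ for all $k$, then*

$$\Phi(x^n)-\Phi(u)\le\frac{2L}{(1+\alpha)\,n}\,D_h(u,x^0),\qquad\forall u\in\operatorname{dom}h,\ \forall n\ge1 .$$

*Proof.* Items (i) and (ii). Suppose that $x^{k-1}\in Q$. This can fail only when $k=1$ and $\Phi(x^0)=+\infty$, in which case $\Phi(x^1)\le\Phi(x^0)$ trivially. At $x^{k-1}$, the right side of (5) equals $-D_h(x^{k-1},x^k)$, which is at most $-\alpha d_k$ by (1). Adding (6) gives

$$\lambda_k\big(\Phi(x^k)-\Phi(x^{k-1})\big)\le(\lambda_kL-1-\alpha)\,d_k\le-\delta d_k. \tag{7}$$

This proves (i). Since $\lambda_k\le2/L$, it also gives $\sum_{k\ge2}d_k\le\frac{2}{\delta L}\big(\Phi(x^1)-v(\mathcal P)\big)$, which proves (ii).

Items (iii) and (iv). Fix $u\in Q$. Add (5) at $u$ to (6), and sum over $k=1,\dots,n$. The tangent planes telescope to $h_n(u)-h_0(u)\le h(u)-h_0(u)=D_h(u,x^0)$. Since $\Phi(x^n)\le\Phi(x^k)$ for $k\le n$, we obtain

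$$\sigma_n\big(\Phi(x^n)-\Phi(u)\big)\le D_h(u,x^0)+\sum_{k=1}^n(\lambda_kL-1)\,d_k. \tag{8}$$

The last sum is at most $\sum_{k\ge1}d_k<\infty$. If $\sigma_n\to\infty$, it follows that $v(\mathcal P)\le\lim_n\Phi(x^n)\le\Phi(u)$ for every $u\in Q$, which is (iii).

In (iv), condition (3) holds with $\delta=(1+\alpha)/2$, and $\lambda_kL\le1$. The last sum in (8) is therefore nonpositive, and division by $\sigma_n=n(1+\alpha)/(2L)$ gives the estimate on $Q$. For $u\in\operatorname{dom}h\setminus Q$ it is trivial, because $\Phi(u)=+\infty$. ■

**Remark 1.** (a) Suppose only that $0<\lambda_k\le1/L$. This includes the endpoint that (3) excludes when $\alpha=0$. Then (7) holds with $\delta=0$, which suffices for (i) and (8). Hence

$$\Phi(x^n)-\Phi(u)\le D_h(u,x^0)/\sigma_n .$$

For $\lambda_k=1/L$ this is the sharper known bound $LD_h(u,x^0)/n$; see [6, 10].

(b) The proof of Theorem 1 does not use lower semicontinuity, essential smoothness, uniqueness of the minimizer in (2), or the finite dimension of $X$.

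For convergence of the iterates we use the additional conditions imposed in [3].

**Assumption H.** For every $x\in\operatorname{dom}h$ and every sequence $\{y^k\}\subset U$:

(i) if $\{D_h(x,y^k)\}$ is bounded, then $\{y^k\}$ is bounded;

(ii) if $y^k\to x$, then $D_h(x,y^k)\to0$;

(iii) if $D_h(x,y^k)\to0$, then $y^k\to x$.

**Theorem 2 (Convergence of the iterates).** *Assume the hypotheses of Theorem 1(iii).*

(i) *Every limit point of $\{x^k\}$ solves $(\mathcal P)$.*

(ii) *If $\operatorname{dom}h$ is closed, **H** holds and $(\mathcal P)$ has a solution, then $\{x^k\}$ converges to a solution.*

*Proof.* (i) This follows from Theorem 1(iii), since $C$ is closed and $\Phi$ is lower semicontinuous.

(ii) Every solution $\bar x$ belongs to $Q$, because $C=\operatorname{dom}h$. Add (5) at $\bar x$ to (6). Since $\Phi(x^k)\ge\Phi(\bar x)$ and $\lambda_kL\le2$, we get $h_k(\bar x)-h_{k-1}(\bar x)\ge-d_k$. Hence

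$$D_h(\bar x,x^n)\le D_h(\bar x,x^m)+\sum_{k>m}d_k,\qquad\forall n\ge m\ge0. \tag{9}$$

By (9) with $m=0$ and **H**(i), the iterates are bounded. Some subsequence $\{x^{m_j}\}$ thus converges to a point $x^*$, which is a solution by (i). Take $\bar x=x^*$ and $m=m_j$ in (9). The right side tends to $0$ as $j\to\infty$, by **H**(ii) and Theorem 1(ii). So $D_h(x^*,x^n)\to0$, and **H**(iii) gives $x^n\to x^*$. ■

## 5. Comparison with Earlier Proofs

### 5.1. What Is Saved

| Proof | Step-sizes | Tools |
|---|---|---|
| [3] | all of (3) | subdifferential optimality condition, three points identity, two descent lemmas, four summations |
| [5, 10] | at most $1/L$ | three points (or relative growth) inequality, as a separate result |
| [17, Corollary 1] | constant, with $h/\lambda-g$ convex | convergence theory of Bregman proximal minimization, quoted from [4] |
| [6, 16] | constant, at most $1/L$ | weighted combinations of convexity inequalities found by performance estimation |
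| This paper | all of (3); the rate also up to $1/L$ | Lemma 1, two telescoping sums |

The first saving is in the one-step estimate. The usual route writes an optimality condition for (2), inserts it into a subgradient inequality, and converts the resulting inner product into three Bregman distances by an identity. Here the single display in Lemma 1 replaces these three operations, and its conclusion $q_k\le h_k$ is already in the form that telescopes.

The second saving is in the summation. Inequality (8) replaces both the weighted summation used in [3] for item (iii) and the separate argument given there for item (iv). Long and short steps are treated together. When $\lambda_k\le1/L$, our summation is the standard one, so the gain over [5, 10] in that regime is the first saving alone.

### 5.2. What Is Owed

The theorems, the condition (LC), and the use of (1) at the previous iterate are due to [3]. Our contribution is the derivation, and we claim no new inequality. Written with Bregman distances, $q_k\le h_k$ is the three points inequality of [4, Lemma 3.2] and [15], and the sum of (5) and (6) is [3, Lemma 5]. Both have been proved above rather than assumed.

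Lemma 1 is a geometric form of the classical difference-quotient argument for minimizing the sum of a convex and a differentiable function [7, Chapter II]. Directional derivatives are also used to obtain the three points inequality in [2]. The number $c_k$ is the value at $x^{k-1}$ of the Bregman forward-backward envelope [1]. Accumulating lower models of the objective before using any regularity is familiar from dual averaging [11] and from [9]. Finally, the proof of Theorem 2(ii) is the usual argument in the manner of Opial [12], as in [3].

## 6. Concluding Remarks

The convergence theorem for NoLips reduces to two bounds on the value of the subproblem. Convexity of $f$ and $g$ gives (5), condition (LC) gives (6), and convexity of $h$ limits the total rise of the tangent planes. The symmetry coefficient enters once, to show that the values decrease. Since (5) holds for any step-size for which the iteration is well defined, it is available unchanged for other step-size rules and other regularity conditions on $g$.
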